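# Understanding Sharpness Concentration Beyond Minimalist Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

When gradient descent with step size $\eta$ fits a network at the edge of stability, the sharpness often ends just below $2/\eta$, and the last part of the trajectory is a parabola. Zhu et al. proved this for a product of four scalars and asked what dynamics produce the parabola in real networks. We answer this question for ill-conditioned least squares, with a general smooth model and any number of parameters and data points. The oscillation locks onto the slowest mode of the residual. To leading order, the final gap to $2/\eta$ is half the smallest eigenvalue of the tangent kernel after the gradient of the sharpness is projected out. The theorem assumes nondegeneracy of a limiting flow, one tiny perturbation of the iterates, and a damping inequality that is the sharp threshold for locking. We verify the conditions for deep linear networks of every depth and width, and locally for fully connected tanh networks. In particular, two layers suffice for sharpness concentration.

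## 1 Introduction

Gradient descent (GD) on a neural network typically raises the sharpness, the largest Hessian eigenvalue, to $2/\eta$ and then trains at this edge of stability (EoS) (Cohen et al., 2021). Zhu et al. (2023) drew attention to how precisely this process ends. The final sharpness lies just below $2/\eta$ for many initializations (*sharpness concentration*) and for many step sizes (*sharpness adaptivity*). On 50 CIFAR-10 images, their five-layer network ends at sharpness $199.97$ when $2/\eta=200$, and its late iterates lie on a parabola.

They proved these properties for $\frac14(1-x^2y^2)^2$ with $x\gg y$, and traced them to a cubic term that two-layer models lack. Their first open problem is to find the dynamics behind the parabola in real networks.

The scalar mechanism needs the sharpness to vary very slowly along the manifold of minima, and a general network has no reason to satisfy this. A network trained on many data points does have a feature that the scalar model lacks: some components of its residual decay very slowly. We show that this feature produces concentration, adaptivity and the parabola.

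### 1.1 Our Results

We study least-squares losses whose tangent kernel $\mathcal J\mathcal J^\top$ has some eigenvalues of order $1$ and the others of order $\varepsilon\ll1$. Write $\lambda(\theta)$ for the sharpness.

**Theorem 1.1 (Sharpness Concentration, Informal).** *Suppose that the limiting flow as $\varepsilon\to0$ stays on the edge until it reaches a nondegenerate, damped minimum. There are an open set of initializations and an interval of step sizes, both independent of $\varepsilon$, on which GD with one tiny perturbation converges along a parabola to a point $\theta_\infty$ of zero loss. At that point,*
$$\frac2\eta-\lambda(\theta_\infty)=\Big(\frac12+o(1)\Big)\lambda_{\min}\big(\mathcal J\Pi\mathcal J^\top\big),\qquad \Pi=I-\frac{\nabla\lambda\nabla\lambda^\top}{\|\nabla\lambda\|^2}.\tag{1}$$

The gap is therefore less than half the smallest nonzero Hessian eigenvalue. The cubic coefficient of the scalar analysis does not appear in (1), and we assume nothing about its sign.

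**Corollary 1.1 (Deep Networks, Informal).** *On data with a dominant mean, the hypotheses hold for linear networks of every depth $L\ge2$ and all widths, over an explicit range of step sizes. They also hold near almost every point of an explicit family of minima of fully connected tanh networks.*

Section 3 states the main theorem. Section 4 shows that the damping condition is the threshold for locking. Section 5 treats networks.

### 1.2 Related Works

**Limiting sharpness in small models.** Results of this kind appear in Zhu et al. (2023), Agarwala et al. (2023), Ahn et al. (2023), Song & Yun (2023) and Kreisler et al. (2023). Gan (2026a) finds the leading term of the gap for losses $l(xy)$. These gap estimates concern a single residual.

The closest model to ours is that of Liu et al. (2025), a three-parameter network with one strong and one weak feature. They prove that clipped GD drives the loss to zero with limiting sharpness at most $2/\eta$. They also compute the decay rate of the constrained trajectory, but do not determine the gap.

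**Manifolds of minima.** MacDonald et al. (2025), MacDonald & Vidal (2026) and Gan (2026b) use normal forms to study convergence near the minima of a fixed loss. Such a local analysis treats the other residual modes as fast. In our setting, they are slow and they select the limit.

**Self-stabilization.** Damian et al. (2023) introduced the constrained trajectory, the oscillator around it, and the energy that we use. Cohen et al. (2025) developed the central flow. Berthier (2026) derives both formally for losses $g+\varepsilon h$, and computes the slow drift of the energy. We adopt that scaling. Regis & Chewi (2026) discuss damping of the oscillator, and arXiv:2612.30515 proves an averaging principle when the unstable direction is fixed.

These approximations do not determine the endpoint. The central flow ends at sharpness exactly $2/\eta$. Its separation of time scales fails after order $\varepsilon^{-1}\log(1/\varepsilon)$ steps, when the residual has the same size as the gap. We follow GD through this regime and for all later times. Our tools are classical: a finite-order normal form (Kuznetsov, 1998), built by the parameterization method (Cabré et al., 2003), and an energy with a cross term.

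## 2 Preliminaries and Notations

### 2.1 Gradient Descent on Ill-Conditioned Least Squares

We run $\theta_{t+1}=\theta_t-\eta\nabla\mathcal L_\varepsilon(\theta_t)$ on
$$\mathcal L_\varepsilon(\theta)=\tfrac12\|F(\theta,\sqrt\varepsilon)\|^2+\tfrac\varepsilon2\|K(\theta,\sqrt\varepsilon)\|^2,\qquad\theta\in\mathbb R^D.\tag{2}$$
The *strong residual* $F$ and the *weak residual* $K$ are vector-valued and $C^\infty$ in both arguments, including where the second argument is zero. Section 5 puts network losses in this form.

Let $\mathcal J$ be the Jacobian of $(F,\sqrt\varepsilon K)$, and let $\nu_\varepsilon(\theta)=\lambda_{\min}(\mathcal J\Pi\mathcal J^\top)$. Rotating the residual vector does not change $\nu_\varepsilon$, so it can be computed without knowing the splitting (2).

### 2.2 EoS Minima and the Limiting Flow

Set the second argument of $F$ and $K$ to zero. The *valley* $\Gamma$ is the set where $F=0$ and $DF$ is onto. At $x\in\Gamma$, let $P$ be the projection onto $T_x\Gamma$, let $J=DK\,P$, and let $S$ be the top eigenvalue of $DF^\top DF$.

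Where $S$ is simple, let $u$ be its unit eigenvector and $c$ its gradient along $\Gamma$. Where also $c\ne0$, define
$$\beta=\|c\|^2,\qquad j=Jc/\beta,\qquad B=JJ^\top-\beta jj^\top,\qquad \sigma=-j\cdot K,\qquad \mu=\beta\|j\|^2.$$
Thus $B$ is the weak kernel with $c$ projected out. At a minimum, $\mu$ is the curvature of the weak loss along $c$.

**Definition 1 (Regular EoS Minimum).** A point $x_*\in\Gamma$ is a *regular $\eta$-EoS minimum* if $K=0$, $S=2/\eta$ is simple, $c\neq0$, and
$$0<\nu:=\lambda_{\min}(B)<\lambda_{\min}(JJ^\top).$$
It is *damped* if $2\mu>\nu$.

Since $0\preceq B\preceq JJ^\top$, the displayed condition only excludes equality. It implies that $\nu$ is simple, by interlacing, and that its eigenvector $\psi$ is not orthogonal to $j$. Normalize $\psi$ and define $v$ by
$$j\cdot\psi=-1,\qquad v=(J^\top\psi+c)/\nu .$$
Then $Jv=\psi$ and $c\cdot v=0$.

In slow time $\tau=\eta\varepsilon t$, the *limiting flow* first follows $\dot x=-J^\top K$. Along this flow $\dot S=\beta\sigma$, so $\sigma>0$ means progressive sharpening. After reaching $S=2/\eta$, it follows the projected flow
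$$\dot x=V(x):=-J^\top K-\sigma c,\qquad\text{along which}\qquad \dot K=-BK.\tag{3}$$
We denote this second stage by $\bar x(\tau)$, $\tau\ge0$.

**Definition 2 (Admissible Pair).** Let $x_{\rm in}\in\Gamma$ with $S(x_{\rm in})<2/\eta$. The pair $(x_{\rm in},\eta)$ is *admissible* if:

1. The first stage stays in $\Gamma$ and reaches $S=2/\eta$ in finite time.
2. The second stage exists in $\Gamma$ for all $\tau\ge0$, with $S$ simple, $c\ne0$ and $\sigma>0$.
3. It converges to a regular $\eta$-EoS minimum, and $e^{\nu\tau}K(\bar x(\tau))\not\to0$.

The last requirement says that the slowest mode is present. These conditions concern only an ordinary differential equation, and they are open (Lemma A.1).

**Definition 3 (Perturbed GD).** Fix $\ell\ge1$. Let $t_p$ be the first time that $\lambda(\theta_t)\ge2/\eta$. In *$\ell$-perturbed GD*, we add one vector $\xi$ to $\theta_{t_p}$. It may be any vector with $\varepsilon^\ell\le\|\xi\|\le\sqrt\varepsilon$ whose component along the top Hessian eigenvector has size at least $\|\xi\|/\ell$.

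Before $t_p$, the oscillating mode contracts for order $1/\varepsilon$ steps. In exact arithmetic this can delay the instability for a long time (Baesens, 1991). The perturbation plays the role of a rounding error, and can be smaller than any fixed power of $\varepsilon$. Zhu et al. also use a single perturbation in their rank-1 theorem.

## 3 Dynamics of Gradient Descent on Ill-Conditioned Models

### 3.1 Approximating the Updates

This subsection gives intuition and is not used in the proofs. Take $\eta=1$. Let $x$ be the offset of the center of the oscillation from $x_*$, let $b$ be its amplitude, and put $y=b^2/2$. With $H=\varepsilon J^\top J$ and time measured in steps, the leading terms are
$$\dot x=-Hx-yc,\qquad \dot y=2y\,(c\cdot x-\gamma_3y),$$
where $\gamma_3$ is a cubic coefficient. Suppose that $\nu'>0$ solves
$$c\cdot(\nu'-H)^{-1}c=\gamma_3.\tag{4}$$
Substitution gives an exact parabolic solution:
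$$y=y_0e^{-\nu't},\qquad x=x_\infty+y\,(\nu'-H)^{-1}c,\qquad Hx_\infty=0,\qquad c\cdot x_\infty=-\nu'/2.$$
Its final gap is $\nu'/2$.

With one data point, $H=0$ and $\nu'=\|c\|^2/\gamma_3$. This is the parabola of Zhu et al., and its gap is small because $c$ is small. When $H$ has order $\varepsilon$ and $c$ has order one, the terms on the left of (4) have order $1/\varepsilon$. Then $\gamma_3$ is negligible, and the smallest positive root is $\nu'\approx\varepsilon\nu$.

The factor $1/2$ has a simple meaning. The squared amplitude must balance a sharpening force that decays at rate $\varepsilon\nu$. The amplitude therefore decays at rate $\varepsilon\nu/2$, which requires the sharpness to lie that far below the threshold. The main task is to prove that GD selects this particular solution.

### 3.2 Convergence on EoS

**Theorem 3.1 (Sharpness Concentration and Adaptivity).** *Let $(x_{\rm in},\eta_0)$ be admissible with a damped limit, and fix $\ell\ge1$. There are an open neighborhood $\mathbb S\subset\mathbb R^D$ of $x_{\rm in}$, an open interval $\mathbb K\ni\eta_0$, and $\varepsilon_0,\vartheta,\kappa>0$ with the following property.*

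*For all $\theta_0\in\mathbb S$, $\eta\in\mathbb K$ and $\varepsilon<\varepsilon_0$, $\ell$-perturbed GD converges to a point $\theta_\infty$ of zero loss. This point is within $O(\varepsilon^\vartheta)$ of a regular $\eta$-EoS minimum $x_*$. The latter is the limit of a limiting flow started within $O(\|\theta_0-x_{\rm in}\|+\sqrt\varepsilon)$ of $x_{\rm in}$. With $\nu$ and $v$ evaluated at $x_*$:*

*(a) The final sharpness satisfies*
$$\frac2\eta-\lambda(\theta_\infty)=\frac{\varepsilon\nu}2\big(1+O(\varepsilon^\vartheta)\big)=\frac{\nu_\varepsilon(\theta_\infty)}2\big(1+O(\varepsilon^\vartheta)\big).$$
*The gap is positive and less than half the smallest nonzero eigenvalue of $\nabla^2\mathcal L_\varepsilon(\theta_\infty)$.*

*(b) Let $u_\infty$ be the top unit eigenvector of this Hessian, and put*
$$\hat b_t=\tfrac12u_\infty\cdot(\theta_t-\theta_{t+1}),\qquad \iota_t=\log^2(1/\varepsilon)\,e^{-\kappa\varepsilon(t-t_p)}.$$
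*For all $t$ with $\iota_t\le1$, the amplitude $\hat b_t$ alternates in sign, and*
$$(I-u_\infty u_\infty^\top)(\theta_t-\theta_\infty)=\frac{\hat b_t^2}{2\varepsilon}\big(v+O(\iota_t+\varepsilon^\vartheta)\big).$$

*The implied constants do not depend on $\theta_0,\eta,\varepsilon,t$ or the perturbation.*

The proof also covers unperturbed GD started near the edge. Both (a) and (b) hold, with $t_p=0$, if $\|\theta_0-\bar x(0)\|\le\ell\sqrt\varepsilon$ and $|u(\bar x(0))\cdot\nabla\mathcal L_\varepsilon(\theta_0)|\ge\sqrt\varepsilon/\ell$.

Appendix A contains the proof. After GD reaches the edge, there are two phases.

**Phase I (Convergence to near parabola).**

- The center follows (3), and the weak residual decays like $h=e^{-\nu\tau}$.
- The sharpness and $\log y$ form an oscillator with frequency of order $\sqrt{\varepsilon h}$. We center it at sharpness $2/\eta-\varepsilon\nu/2$.
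- The curvature $\mu$ damps this oscillator, while its falling frequency amplifies it at rate $\nu/2$. If $2\mu>\nu$, its normalized energy is polynomially small in $\varepsilon$ by the time $h$ has order $\varepsilon$ (Lemma A.5).

**Phase II (Convergence along parabola).**

- The oscillator and the center now move on the same time scale.
- The ratio $\varepsilon K/y$ relaxes toward $\psi$, and its total feedback on the sharpness is bounded. The errors left by Phase I therefore stay small forever (Lemma A.6).

## 4 Differences in Damped and Undamped Minima

Locking means that the oscillation balances the sharpening force, so that $\|\theta_{t+1}-\theta_t\|^2\approx8\varepsilon\sigma$. With $\tau=\eta\varepsilon(t-t_p)$, measure its failure by
$$M_\varepsilon(T)=\max_{T\le\tau\le T+1}\left|\log\frac{\|\theta_{t+1}-\theta_t\|^2}{8\varepsilon\,\sigma(\bar x(\tau))}\right| .$$

**Proposition 4.1 (Threshold for Locking).** *Let $(x_{\rm in},\eta)$ be admissible. Start at $x_{\rm in}$, and perturb by $b_0\sqrt\varepsilon$ along the top eigenvector, where $b_0>0$ is a small enough constant. As $T\to\infty$:*

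- *if $2\mu>\nu$ at the limit of the flow, then $\limsup_{\varepsilon\to0}M_\varepsilon(T)\to0$;*
- *if $2\mu<\nu$ there, then $\liminf_{\varepsilon\to0}M_\varepsilon(T)\to\infty$.*

The proof is in Appendix A.7. We do not determine the final sharpness in the second case.

## 5 Connection to Deep Networks

Consider $k+1$ data points with a dominant mean:
$$X_i=(1,\sqrt\varepsilon Z_i)\in\mathbb R^{1+k},\qquad Y_i=\bar Y+\sqrt\varepsilon\,w_*\cdot Z_i.$$
The $Z_i$ have empirical mean zero and covariance $\Sigma=\operatorname{diag}(\Sigma_1,\dots,\Sigma_k)$, with $0<\Sigma_1<\dots<\Sigma_k$. All entries of $w_*$ are nonzero.

We train a fully connected network with scalar output and no biases on half the mean squared error. It has depth $L\ge2$ and arbitrary widths. Appendix B shows that this loss has the form (2).

**Corollary 5.1 (Linear Networks).** *Let the network be linear, with $\bar Y=1$ and $\|w_*\|^2\ge2$. At $x_{\rm in}$, let each weight matrix have $(1,1)$ entry equal to $1$ and all other entries zero. Put*
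$$S(a)=a^{2L-2}+(L-1)a^{-2},\qquad a_\infty=(1+\|w_*\|^2)^{1/(2L)}.$$
*For every $\eta$ with $L<2/\eta<S(a_\infty)$, the pair $(x_{\rm in},\eta)$ is admissible with a damped limit. Hence Theorem 3.1 applies. For $\theta_0=x_{\rm in}$ it gives*
$$\lambda(\theta_\infty)=\frac2\eta-\Big(\frac12+o(1)\Big)\varepsilon\,\Sigma_1a_\eta^{2L-2},\qquad\text{where } a_\eta>1,\quad S(a_\eta)=\frac2\eta.$$

Along the unconstrained flow, the sharpness rises from $L$ to $S(a_\infty)$. The corollary therefore covers every step size at which this flow starts out stable and later reaches the edge. It includes $L=2$, where the scalar model has no concentration.

For nonlinear networks, write $\theta=(U,\phi)$, where $U$ consists of the last $k$ columns of the first layer. Let $f_0(\phi)$ be the output at the mean input $(1,0)$.

**Corollary 5.2 (Nonlinear Networks).** *Let $k\ge2$. Let the activation be real-analytic, with value zero and nonzero derivative at the origin, as for tanh, GELU and SiLU. For almost every $\phi$, the following holds with $\bar Y=f_0(\phi)$ and $\eta=2/\|\nabla f_0(\phi)\|^2$.*

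*If $\|w_*\|$ is large enough, there is a damped regular $\eta$-EoS minimum $(U,\phi)$. Every neighborhood of it contains a point $x_{\rm in}$ to which Theorem 3.1 applies.*

## 6 Discussion and Conclusion

Slow modes of the residual are enough to produce sharpness concentration, adaptivity and a parabolic trajectory in general models. The parabola differs from the scalar one in a measurable way. Its axis satisfies $Jv=\psi\neq0$, so it is transverse to the manifold of minima, whereas the scalar axis is tangent to it.

Formula (1) has no fitted constants. If this mechanism governs the CIFAR-10 run of Zhu et al., the projected kernel at their endpoint should have smallest eigenvalue near $0.06$. We have not run this test, and we have not proved that their dataset meets our assumptions.

Our result is asymptotic in $\varepsilon$, with constants that depend on the model. Three questions remain open. What is the final gap at undamped minima? What happens with several eigenvalues at the edge? Does (1) persist for kernels whose spectrum has many scales?

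## A Theoretical Analysis on the General Model

### A.1 Preliminaries

Multiplying $F$ and $K$ by $\sqrt\eta$ reduces the problem to $\eta=1$. This multiplies $S,c,B,\nu,\mu$ by $\eta$ and preserves $\sigma$ and $v$. The original step size remains a smooth parameter, which we suppress.

Write $\mathcal T=\mathrm{id}-\nabla\mathcal L_\varepsilon$, $\Lambda=\log(1/\varepsilon)$ and $h=e^{-\nu\tau}$. A superscript $+$ denotes the next iterate, and $\Delta f=f^+-f$. The parameter $\varepsilon$ is always taken small after all constants have been fixed.

**Lemma A.1 (Limiting flow).** *Admissibility is an open condition. The limit $x_*$ depends continuously on $(x_{\rm in},\eta)$, as does $\bar x$, uniformly in $\tau$. There are $A,\kappa_0>0$ such that, locally uniformly in the pair,*
$$\|\bar x-x_*\|\le Ch,\qquad K(\bar x)=Ah\big(\psi+O(e^{-\kappa_0\tau})\big),\qquad \sigma(\bar x)\asymp h.$$

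*Proof.* The first stage crosses the edge transversally because $\dot S=\beta\sigma>0$. Thus $\bar x$ depends continuously on the pair over bounded time intervals.

Near $x_*$ we have $B\succeq\nu/2$ and $\|V\|\le C\|K\|$. Any solution of (3) that comes close enough to $x_*$ therefore stays close and converges at a uniform exponential rate. Its limit is regular and depends continuously on the pair.

For each such solution, evaluate $\nu,\psi,h$ at its own limit. Then $\frac{d}{d\tau}\log\|K\|\le-\nu+C\|\bar x-x_*\|$. Integrating gives $\|K\|\le Ch$, and hence $\|\bar x-x_*\|\le Ch$. It follows that
$$\tfrac{d}{d\tau}(K/h)=-(B(x_*)-\nu)(K/h)+O(h).$$
Since $\nu$ is simple, variation of constants gives the stated expansion, with $A$ continuous in the pair.

For the given pair, $A\ne0$ and $\sigma/h\to A$, so $A>0$. For nearby pairs, $\sigma/h$ is bounded below at large times by the expansion, and at bounded times by continuity. ∎

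Put $\delta=\sqrt\varepsilon$. From now on, $\Gamma,S,u,c,J,j,B,\mu,V$ are built from $F(\cdot,\delta)$ and $K(\cdot,\delta)$. We extend them off $\Gamma$ by the nearest-point projection $\pi$, which makes them smooth in $(x,\delta)$. Bars and stars denote values at $\bar x(\tau)$ and $x_*$ with $\delta=0$. The symbols $\nu,\psi,v$ always denote starred values.

### A.2 One-Step Dynamics

The closure $\mathcal C$ of the path $\bar x$ is a compact arc, since $\|K\|$ strictly decreases along it. We can therefore choose $u$ smoothly near $\mathcal C$. Let $G=\frac12\|F\|^2$, and decompose orthogonally
$$\mathbb R^D=T_x\Gamma\oplus\mathbb Ru\oplus W(x).$$
The matrix $\mathcal A=I-\nabla^2G(x)$ acts as $1$ on the first space and as $m_0=1-S$ on the second. Its norm on $W(x)$ is uniformly less than one near $\mathcal C$.

For an amplitude $b$, write
$$y=b^2/2,\qquad a=\varepsilon\|K(x)\|+y.$$
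The next lemma has an error proportional to $a$, which lets us use it for infinitely many steps.

**Lemma A.2 (Normal form).** *For each $N\ge5$ there are a neighborhood $\mathcal U$ of the arc in $\Gamma$ and smooth maps*
$$\Theta(x,b)=x+bu+O(\varepsilon+b^2),\qquad X(x,b)\in T_x\Gamma,\qquad m(x,b)\in\mathbb R,$$
*with $X$ and $m$ even in $b$, that have the following properties. Put $\Phi(x,b)=(\pi(x+X),mb)$.*

1. *$X=-\varepsilon J^\top K-yc+O(a(\varepsilon+y))$ and $m(x,b)=m(x,0)+O(y)$. Also $m(\cdot,0)=1-S+O(\varepsilon)$ in $C^2$.*
2. *If $K(x)=0$, then $\Theta(x,0)=x$, $m(x,0)=1-\lambda(x)$, and $\partial_b\Theta(x,0)$ is a top eigenvector of $\nabla^2\mathcal L_\varepsilon(x)$.*
3. *$\|\mathcal T\circ\Theta-\Theta\circ\Phi\|\le C_N(\varepsilon+|b|)^{N-1}a$.*

*The constants in item 1 are independent of $N$ once $\varepsilon$ and $b$ are small enough in terms of $N$.*

*Proof.* Treat $\delta$ as an independent parameter. Start from $\Theta=x+bu$, $X=0$, $m=m_0$. The defect $\mathcal D=\mathcal T\circ\Theta-\Theta\circ\Phi$ is then $O(\varepsilon+b^2)$. We remove its Taylor terms in $(\varepsilon,b)$ in order of total degree, up to degree $N$.

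Consider a term $\varepsilon^ib^lf(x)$. Add $\varepsilon^ib^l\Theta'$, $\varepsilon^ib^lX'$ and $\varepsilon^ib^lm'$ to $\Theta$, $X$ and $mb$, respectively. Up to terms of higher degree, this changes $\mathcal D$ by
$$\varepsilon^ib^l\big[(\mathcal A-m_0^l)\Theta'-X'-m'u\big].$$
On $\mathcal C$ we have $m_0=-1$ when $\delta=0$. For small $\mathcal U$ and $\delta$, the following choices are therefore possible.

- If $l$ is even, $\mathcal A-m_0^l$ is invertible on $\mathbb Ru\oplus W$. Take $X'=Pf$ and $m'=0$, and cancel the rest of $f$ with $\Theta'$ in this subspace.
- If $l$ is odd, it is invertible on $T_x\Gamma\oplus W$. Take $m'=u\cdot f$ and $X'=0$, and cancel the rest in the same way.

These choices preserve parity. The coefficient of $\varepsilon$ in $X$ is $-J^\top K$. The coefficient of $b^2$ is $-\frac12P\nabla^3G[u,u]=-c/2$.

Let $\mathcal M=\{x\in\mathcal U:K(x)=0\}$. It is a submanifold near $x_*$ because $J_*$ is onto. Moreover, $\operatorname{dist}(x,\mathcal M)\le C\|K(x)\|$ on $\mathcal U$, because $K$ vanishes on $\mathcal C$ only at $x_*$. Points of $\mathcal M$ are fixed by $\mathcal T$. By induction, all added terms with $l=0$ vanish on $\mathcal M$, and so does $\mathcal D(\cdot,0)$.

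This gives item 1. Terms of degree at most four do not depend on $N$, and higher terms are smaller than the stated errors by a factor $O_N(\varepsilon+y)$.

Differentiating the defect in $b$ at $x\in\mathcal M$ gives
$$\big(D\mathcal T(x)-m(x,0)\big)\partial_b\Theta(x,0)=O(\varepsilon^N).$$
The symmetric matrix $D\mathcal T(x)$ has a simple, isolated eigenvalue $1-\lambda(x)$ near $-1$. Thus $m(x,0)$ is within $O(\varepsilon^N)$ of this eigenvalue, and $\partial_b\Theta(x,0)$ is within $O(\varepsilon^N)$ of its projection onto the eigenline. By Taylor's theorem, both differences are $\varepsilon^N$ times smooth functions. Extend them to $\mathcal U$, and use them to correct $m$ and the coefficient of $b$ in $\Theta$. This proves item 2.

We still have $\mathcal D=O((\varepsilon+|b|)^{N+1})$, and now both $\mathcal D(\cdot,0)$ and $\partial_b\mathcal D(\cdot,0)$ vanish on $\mathcal M$. They are therefore $O(\varepsilon^{N+1}\|K\|)$ and $O(\varepsilon^N\|K\|)$, respectively. Taylor expansion in $b$ proves item 3. ∎

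Fix an integer $n\ge\ell+2$, to be enlarged below, and take $N=3n+5$. By the inverse function theorem, points near the arc have unique coordinates
$$\theta=\Theta(x,b)+w,\qquad w\in W(x),$$
with $b$ and $w$ small. Define
$$s=\log|m(x,0)|+\frac{\varepsilon\nu}2,\qquad q=x-\frac{sc}\beta,\qquad r=K-sj,\qquad \alpha=-j\cdot r,\qquad \mathsf e=a(\varepsilon+y+|s|).$$
The variable $s$ measures sharpness relative to its predicted limit. The variables $q$ and $r$ remove the direct effect of the oscillation from $x$ and $K$. Call an iterate *reduced* if $x\in\mathcal U$, $|b|,|s|\le\varepsilon^{1/3}$ and $\|w\|\le\varepsilon^na$.

**Lemma A.3 (One-step updates).** *After shrinking $\mathcal U$, there is $\varrho<1$ such that, for $x\in\mathcal U$ and $|b|,\|w\|\le\varepsilon^{1/3}$,*
$$\|(x^+,b^+)-\Phi(x,b)\|\le\varepsilon^{1/4}\|w\|+\varepsilon^{n+1}a,\qquad \|w^+\|\le\varrho\|w\|+\varepsilon^{n+1}a.\tag{5}$$
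*At a reduced iterate, $\|w^+\|\le\varepsilon^na^+$. In addition, with constants independent of $n$,*
$$\Delta x=-\varepsilon J^\top K-yc+O(\mathsf e),\qquad \Delta q=\varepsilon V+O(\mathsf e),\tag{6}$$
$$\Delta r=-\varepsilon B(r+sj)+O(\mathsf e),\qquad \Delta s=\beta(\varepsilon\alpha-y)-\varepsilon\mu s+O(\mathsf e).\tag{7}$$
*If also $y\ge\varepsilon^{2n-4}a^2>0$, then $b^+b<0$ and*
$$\Delta\log y=2s-\varepsilon\nu+O(y+\varepsilon^2).\tag{8}$$

*Proof.* We have
$$\mathcal T(\Theta+w)=\Theta\circ\Phi+\mathcal D+\mathcal Aw+O(\varepsilon^{1/3}\|w\|).$$
The vector $\mathcal Aw$ is within $O(a\|w\|)$ of $W(\pi(x+X))$. The coordinate map has a Lipschitz inverse, and $\|\mathcal D\|\le C_N\varepsilon^{n+4/3}a$. This proves (5).

At a reduced iterate, $|m|=1+o(1)$ and $\|\Delta x\|\le Ca$. Hence $a^+\ge(1-o(1))a$, which gives the bound on $w^+$. The formula for $\Delta x$ follows from Lemma A.2 and $a^2\le C\mathsf e$.

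Since $\nabla s=c/(S-1)+O(\varepsilon)=c+O(|s|+\varepsilon)$, we obtain
$$\Delta s=-\varepsilon\beta\,j\cdot K-\beta y+O(\mathsf e),\qquad \Delta K=-\varepsilon JJ^\top K-y\beta j+O(\mathsf e).\tag{9}$$
Insert these into the definitions of $q$ and $r$. The increments of $c/\beta$ and $j$ contribute $O(|s^+|a)=O(\mathsf e)$. This proves (6) and (7).

Finally, $b^+=mb+O(\varepsilon^na)$. Under the last hypothesis this equals $mb(1+O(\varepsilon^2))$, which proves (8). ∎

### A.3 Entering the EoS Regime

**Lemma A.4.** *Let $\mathbb S$ and $\mathbb K$ be small enough. There is an admissible flow, started within $O(\|\theta_0-x_{\rm in}\|+\sqrt\varepsilon)$ of $x_{\rm in}$, such that the iterate at some time $t_p+O_n(\Lambda)$ is reduced and satisfies*
$$\|x-\bar x(0)\|\le\varepsilon^{0.4},\qquad |s|\le C\sqrt\varepsilon,\qquad \varepsilon^{2\ell+1}\le y\le C\varepsilon.\tag{10}$$
*The constant $C$ in (10) is independent of $n$.*

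*Proof.* Near a compact part of $\Gamma$ where $S<2$, write $\theta=x+\theta^\perp$ with $x=\pi(\theta)$. Taylor expansion gives, for some $\varrho'<1$,
$$\|(\theta^\perp)^+\|\le\varrho'\|\theta^\perp\|+C\varepsilon,\qquad \Delta x=-\varepsilon J^\top K+O(\varepsilon^2+\|\theta^\perp\|^2).$$
After $O(\Lambda)$ steps, $\theta^\perp=O(\varepsilon)$ and $x$ has moved by $O(\|\theta_0^\perp\|^2+\varepsilon\Lambda)$. Start the limiting flow at the nearest point of the $\delta=0$ valley. It is admissible by Lemma A.1.

By Gronwall's inequality, $x$ follows this flow within $O(\sqrt\varepsilon)$ until any fixed slow time before the crossing. Choose that time close enough to the crossing that the remaining path lies in $\mathcal U$ and has $\dot S\asymp1$. Then switch to the coordinates $(x,b,w)$, in which $b,w=O(\varepsilon)$.

As long as $t<t_p$ and $|b|,\|w\|\le\varepsilon^{3/4}$, the tracking estimate persists, $\Delta s\asymp\varepsilon$, and $s\le C\varepsilon^{3/4}$. The positive values of $s$ sum to $O(\sqrt\varepsilon)$, as do the values of $y$. Every product of consecutive multipliers $|m|$ is therefore at most $2$. By (5), $b$ and $w$ remain $O(\varepsilon)$. It follows that $t_p$ is reached, with $s=O(\varepsilon)$ and $x=\bar x(0)+O(\sqrt\varepsilon)$.

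From any time in the first half of this stretch up to $t_p$, the product of the $|m|$ is at most $e^{-1/(C\varepsilon)}$. Summing (5) over $O(1/\varepsilon)$ steps gives $b,w=O(\varepsilon^n)$ just before the perturbation.

Just after it, $|b|\asymp\|\xi\|$, $\|w\|\le C\|\xi\|$ and $|s|\le C\sqrt\varepsilon$. These constants are independent of $n$, since the derivative of the coordinate map is within $o(1)$ of an isometry. During the next $O_n(\Lambda)$ steps, $a\asymp\varepsilon$. By (5), $x$ moves by $O_n(\varepsilon\Lambda)$, $|b|$ changes by a factor $1+o(1)$, and $\|w\|$ falls below $\varepsilon^na$. ∎

The last paragraph also applies to the unperturbed initializations described after Theorem 3.1, for which $|b|\asymp\sqrt\varepsilon$ and $w,s=O(\sqrt\varepsilon)$.

### A.4 Phase I: Convergence to Near Parabola

Restart the clock at (10), and let $\tau=\varepsilon t$. Define
$$\Omega=\sqrt{2\beta\varepsilon\alpha},\qquad z=\log\frac y{\varepsilon\alpha},\qquad p=\frac{2s}\Omega,\qquad E=\frac{p^2}2+\varphi(z),\qquad \varphi(z)=e^z-1-z.$$
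By (10), $E_0\le C\Lambda$. We use the elementary inequalities
$$|z|+|\varphi'|\le C(\sqrt\varphi+\varphi),\quad \varphi'^2\le C(1+e^z)\varphi,\quad z\varphi'\ge\varphi,\quad e^{-1-\varphi}\le e^z\le C(1+\varphi).\tag{11}$$

Put $d=\mu_*-\nu/2>0$. Let $C_0$ be a Lipschitz constant of $V$ near the arc. Fix $\gamma,\kappa>0$ such that, for all reference flows under consideration,
$$3\gamma\le\min\Big\{\frac15,\frac\nu{5C_0}\Big\},\qquad \kappa\le\min\Big\{\kappa_0,\gamma\nu,\frac d{24}\Big\}.$$
We will choose large constants $C_1$, $R$ and $n$, in that order. In this subsection, $C$ is independent of all three.

Let $t_1$ be the last time with $h\ge R\varepsilon$, and put
$$\zeta=\Lambda^2\sqrt{\varepsilon/h}\;e^{-\kappa\tau}+\varepsilon^\gamma,\qquad g=\zeta+e^{-\kappa\tau},\qquad \omega=\varepsilon g+y.$$
For $t\le t_1$ we have $\tau\le\Lambda/\nu$. Therefore
$$\varepsilon^\gamma\le e^{-\kappa\tau},\qquad \zeta\le2\Lambda^2\varepsilon^{\kappa/\nu},\qquad g\le(R^{-1/2}\Lambda^2+2)e^{-\kappa\tau}.\tag{12}$$

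**Lemma A.5.** *For all $t\le t_1$, the iterate is reduced and*
$$\|x-\bar x\|\le\varepsilon^{2\gamma},\qquad \|r-\bar K\|\le h/\Lambda,\qquad E\le\min\{C_1\Lambda,\ \Lambda^4e^{-2\kappa\tau}\}.\tag{13}$$
*Moreover, $\|r-\bar K\|+|s|\le C\zeta h$.*

*Proof.* We use induction. The claims hold at time zero. Suppose that they hold through time $t<t_1$. Lemma A.1, (11) and (13) imply
$$\alpha\asymp h,\quad \Omega\asymp\sqrt{\varepsilon h},\quad |s|\le C\Lambda^2\sqrt{\varepsilon h}\,e^{-\kappa\tau}\le C\zeta h,\quad a\le C(\varepsilon h+y)\le C\varepsilon h\Lambda^4,\quad \mathsf e\le\varepsilon^{1.4}h.$$
They also give $y\ge\varepsilon^{C_1+3}$. Taking $2n-4\ge C_1+3$ makes (8) available.

**Stage 1: the center follows the flow.** By (6), $q$ follows the Euler scheme for (3) with error $O(\varepsilon^{1.4})$ per step. Hence
$$\|q-\bar x\|\le C\varepsilon^{0.4}e^{C_0\tau}\le C\varepsilon^{0.2}\qquad\text{for }\tau\le\Lambda/(5C_0).$$
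After this time, both $q$ and $\bar x$ move by $O(\varepsilon h)$ per step, and so by $O(\varepsilon^{\nu/(5C_0)})$ in total. Thus $\|x-\bar x\|\le C\varepsilon^{3\gamma}\le\varepsilon^{2\gamma}$ at time $t+1$.

By (7),
$$\Delta(r-\bar K)=-\varepsilon\bar B(r-\bar K)+O(\varepsilon|s|+\varepsilon^{1+2\gamma}h).$$
Since $\|I-\varepsilon\bar B\|\le1-\varepsilon\nu+C\varepsilon h$ and $\sum\varepsilon h\le C$, at time $t+1$ we obtain
$$\frac{\|r-\bar K\|}h\le C\Big(\varepsilon^{0.4}+\varepsilon^{2\gamma}\Lambda+\varepsilon\sum_{i\le t}\frac{|s_i|}{h_i}\Big)\le C\zeta\le\frac1\Lambda.$$
Here the sum is bounded by an increasing geometric series, since $\kappa\le\nu/15$. This proves the first two bounds in (13).

**Stage 2: the oscillator.** By Stage 1 and Lemma A.1, $r=\alpha(\psi+O(g))$. The coefficients $B,j,\mu$ are within $O(g)$ of their starred values. Therefore
$$\Delta\alpha=\varepsilon j\cdot Br+O(\varepsilon|s|+\mathsf e+ah)=-\varepsilon\nu\alpha+O(\omega h).$$
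Also $\Delta\log\beta=O(a)=O(\omega)$. It follows that
$$\Delta\log\alpha=-\varepsilon\nu+O(\omega),\qquad \Delta\log\Omega=-\varepsilon\nu/2+O(\omega).$$
The term $-\varepsilon\nu$ cancels against the same term in (8). Using (7) and $\mathsf e/\Omega\le Ca|p|+\varepsilon^{1.4}$, we get
$$\Delta z=\Omega p+O(\omega),\qquad \Delta p=-\Omega\varphi'(z)-\varepsilon dp+O(\omega|p|+\varepsilon^{1.4}).\tag{14}$$

The terms $\pm\Omega p\varphi'$ cancel in $\Delta E$. By (11) and $\Omega^2e^z=2\beta y$, the second-order Taylor terms are at most
$$C\Omega^2(\varphi'^2+e^zp^2)+\varepsilon^{4/3}\le C\omega E+\varepsilon^{4/3}.$$
Consequently,
$$\Delta E=-\varepsilon dp^2+O\big(\omega(E+\sqrt E)+\varepsilon^{4/3}\big).\tag{15}$$

**Stage 3: bounded energy.** Summing the equation for $\Delta s$ in (7) gives
$$\sum_{i\le t}\beta_iy_i\le|s_0|+|s_{t+1}|+C\sum_{i\le t}\varepsilon h_i\le C.$$
By the second bound in (12), $\sum\varepsilon g\le C$. Hence $\sum\omega\le C$. Since $d>0$, (15) gives
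$$1+E_{t+1}\le C(1+E_0)\le C_1\Lambda$$
for a suitable $C_1$.

**Stage 4: decay.** Introduce the modified energy
$$\mathcal E=E+\frac{\varepsilon d}{2\Omega}\,pz.$$
By (11) and (13),
$$\frac\varepsilon\Omega|pz|\le C\sqrt{\varepsilon/h}\,(1+\sqrt E)E\le C(R^{-1/2}+\zeta)E.\tag{16}$$
For large $R$, this gives $E/2\le\mathcal E\le3E/2$. The same holds at time $t+1$, because (15) gives $|\Delta E|\le\sqrt\varepsilon$.

In $\Delta(\varepsilon pz/\Omega)$, the leading terms of (14) contribute $\varepsilon(p^2-z\varphi')$. The remaining contributions are bounded as follows.

- The error in $\Delta z$ contributes $O(\omega\sqrt E)$.
- The terms of $\Delta p$ proportional to $p$, and the change in $\Omega$, contribute $O((\varepsilon+\omega)\varepsilon|pz|/\Omega+\varepsilon^{4/3})$. We bound this by (16).
- The $O(\varepsilon^{1.4})$ term and the product $\Delta p\,\Delta z$ contribute $O(\varepsilon^{4/3})$, since $|\Delta p|+|\Delta z|\le C\Omega\Lambda^4$.

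Combining these with (15) gives
$$\Delta\mathcal E=-\frac{\varepsilon d}2(p^2+z\varphi')+O\big(\varepsilon R^{-1/2}E+\omega(E+\sqrt E)+\varepsilon^{4/3}\big).\tag{17}$$
Here $p^2+z\varphi'\ge E$. For large $R$, the errors $C\varepsilon(R^{-1/2}+\zeta)E$ are at most $\varepsilon dE/8$. Since $E\le C_1\Lambda$,
$$y(E+\sqrt E)\le C\varepsilon C_1^2\Lambda^2h,$$
and Young's inequality gives
$$C\varepsilon\big(e^{-\kappa\tau}E+g\sqrt E\big)\le\frac{\varepsilon d}8E+C\varepsilon\big(C_1\Lambda e^{-2\kappa\tau}+g^2\big).$$
By (12), we conclude that
$$\Delta\mathcal E\le-\frac{\varepsilon d}6\mathcal E+C\varepsilon\Big(\frac{\Lambda^4}R+C_1^2\Lambda^2\Big)e^{-2\kappa\tau}.$$
Since $2\kappa\le d/12$, summation yields
$$\mathcal E_{t+1}\le C\big(\Lambda^4/R+C_1^2\Lambda^2\big)e^{-2\kappa\varepsilon(t+1)}.$$
This proves the last bound in (13) for large $R$ and small $\varepsilon$. These bounds and Lemma A.3 show that the next iterate is reduced. ∎

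Now fix $R$, allow constants to depend on it, and fix $\vartheta>0$ with $\vartheta\le\kappa/(2\nu)$. Write $\iota=\Lambda^2e^{-\kappa\tau}$. This differs from $\iota_t$ in Theorem 3.1 by a factor $1+o(1)$. For $t\le t_1$ with $\iota\le2$, Lemma A.5 gives
$$K=Ah(\psi+O(\iota)),\qquad y=\varepsilon Ah\,e^{O(\iota)},\qquad |s|\le C\iota h.\tag{18}$$
At time $t_1$, we have $h\asymp\varepsilon$ and $\iota\le\varepsilon^\vartheta$.

### A.5 Phase II: Convergence Along the Parabola

Put
$$\chi=\frac{\varepsilon K}y-\psi,\qquad \hat s=\frac s\varepsilon.$$
By (18), at time $t_1$ we have $y\asymp\varepsilon^2$ and $\|\chi\|+|\hat s|\le C\varepsilon^\vartheta$.

**Lemma A.6.** *For all $t\ge t_1$, the iterate is reduced, and*
$$\|\chi\|+|\hat s|+\|x-x_*\|\le C\varepsilon^\vartheta,\qquad \Delta y=-\varepsilon\nu y\big(1+O(\varepsilon^\vartheta)\big).$$

*Proof.* Suppose that through time $t$ the iterates are reduced, with $\|\chi\|\le1$, $|\hat s|\le\nu/8$ and $0<y\le y_{t_1}$. Then $a\le Cy$ and $\mathsf e\le C\varepsilon y$. Equation (8) applies and gives
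$$\Delta\log y=\varepsilon(2\hat s-\nu)+O(\varepsilon^2)\le-\varepsilon\nu/2.\tag{19}$$
Hence $\sum y/\varepsilon\le C$, and $x$ moves by $O(\varepsilon)$ in total. All coefficients are therefore within $O(\varepsilon^\vartheta)$ of their starred values.

Let $Q=J_*J_*^\top$. The normalization of $\psi$ gives $Q\psi+\beta_*j_*=\nu\psi$. Thus (9) becomes
$$\Delta K=-y\big(\nu\psi+Q\chi+O(\varepsilon^\vartheta)\big),\qquad \Delta\hat s=-\frac y\varepsilon\big(\beta_*j_*\cdot\chi+O(\varepsilon^\vartheta)\big).$$
Combining the first equation with (19) gives
$$\Delta\chi=-\varepsilon(Q-\nu)\chi-2\varepsilon\hat s(\psi+\chi)+O(\varepsilon^{1+\vartheta}).$$

Set $\mathsf m_t=\varepsilon^\vartheta+\max_{t_1\le i\le t}|\hat s_i|$. By regularity, $Q-\nu$ is positive definite. The last recursion therefore gives $\|\chi_i\|\le C\mathsf m_t$ for $t_1\le i\le t+1$. The equation for $\hat s$ then gives
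$$\mathsf m_{t+1}\le(1+Cy_t/\varepsilon)\,\mathsf m_t.$$
The product of these factors is bounded uniformly in $t$. Hence $\mathsf m_{t+1}\le C\varepsilon^\vartheta$, which closes the induction. The formula for $\Delta y$ follows from (19). ∎

### A.6 Proof of Theorem 3.1

By Lemma A.6, $y,K,w\to0$ and $\sum\|\Delta x\|<\infty$. So $x_t$ converges to a point $\theta_\infty\in\mathcal M$. Since $\Theta(\theta_\infty,0)=\theta_\infty$, the iterates converge to the same point.

**Part (a).** By item 2 of Lemma A.2,
$$\lambda(\theta_\infty)-1=\exp(s_\infty-\varepsilon\nu/2),\qquad s_\infty=O(\varepsilon^{1+\vartheta}).$$
This proves the first formula.

At $\theta_\infty$, we have $P\nabla\lambda=P\nabla^3\mathcal L_\varepsilon[u_\infty,u_\infty]=c_*+O(\varepsilon^\vartheta)$. Since $c_*\ne0$, the block $DF\,\Pi\,DF^\top$ of $\mathcal J\Pi\mathcal J^\top$ is uniformly positive definite. Its Schur complement is $\varepsilon\,DK\,P'DK^\top$, where $P'$ projects onto the orthogonal complement of $\nabla\lambda$ and the rows of $DF$. This equals $\varepsilon(B_*+O(\varepsilon^\vartheta))$. The off-diagonal blocks are $O(\sqrt\varepsilon)$, so
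$$\nu_\varepsilon(\theta_\infty)=\varepsilon\nu\big(1+O(\varepsilon^\vartheta)\big).$$
The same calculation without $\Pi$ shows that the smallest nonzero Hessian eigenvalue is $\varepsilon(\lambda_{\min}(Q)+o(1))$. Since $\nu<\lambda_{\min}(Q)$, part (a) follows.

**Part (b).** For $t\ge t_1$, (6) and Lemma A.6 give
$$\Delta x=-y\big(J_*^\top\psi+c_*+O(\varepsilon^\vartheta)\big)=\frac{\Delta y}\varepsilon\big(v+O(\varepsilon^\vartheta)\big).$$
For $t<t_1$ with $\iota\le2$, (6) and (18) give $\Delta q=A\,\Delta h\,(v+O(\iota))$ and $x-q=O(\iota h)$. Sum the second relation up to $t_1$ and the first from there on. For every $t$ with $\iota\le2$, this yields
$$x_t-\theta_\infty=\frac{y_t}\varepsilon\big(v+O(\iota+\varepsilon^\vartheta)\big).\tag{20}$$

At these times $a\le Cy$. Expanding $\Theta$ at $(\theta_\infty,0)$ gives
$$\theta_t-\theta_\infty=(x_t-\theta_\infty)+b_t\,\partial_b\Theta(\theta_\infty,0)+O\big((\varepsilon+|b_t|)\|x_t-\theta_\infty\|+y_t\big).$$
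The error is $O(\varepsilon^{1/3}y_t/\varepsilon)$. By Lemma A.2, projection onto $u_\infty^\perp$ removes the middle term exactly. It changes $v$ by $O(\varepsilon^\vartheta)$, because $v\perp u_*$.

Finally, $\theta_t-\theta_{t+1}=2b_t(u(x_t)+O(\varepsilon^{1/3}))$. Orienting $u_\infty$ along $u_*$, we get $\hat b_t=b_t(1+O(h+\varepsilon^\vartheta))$, where $h\le\iota/\Lambda^2$. Substituting in (20) proves (b). ∎

### A.7 Proof of Proposition 4.1

Here $E_0$ is bounded independently of $\varepsilon$, and it is large when $b_0$ is small. Choose $\kappa$ with $|d|$ in place of $d$, and fix a bounded interval of slow time.

The derivations of (14), (15), (17) and $\sum\omega\le C$ do not use the sign of $d$. Equation (15) gives $1+E\le Ce^{2|d|\tau}(1+E_0)$. For small $\varepsilon$, this implies the energy bound in (13) and closes the induction on this interval. We may take $R$ arbitrarily large. Moreover, the logarithm defining $M_\varepsilon$ equals $z+o(1)$.

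If $d>0$, Stage 3 bounds $E$ independently of the interval. Then (17) gives
$$\Delta\mathcal E\le-\frac{\varepsilon d}6\mathcal E+C\varepsilon\big(e^{-\kappa\tau}+o(1)\big).$$
Thus $E\le Ce^{-\kappa\tau}+o(1)$, which proves the first claim.

If $d<0$, then (17) gives $\Delta\mathcal E\ge(\varepsilon|d|/6-C\omega)\mathcal E$ whenever $E\ge1$. Hence
$$E\ge E_0e^{|d|\tau/7}/C$$
as long as $E\ge1$, with $C$ independent of $b_0$ and of the interval. For small $b_0$, this bound itself keeps $E\ge1$.

Fix $Z>0$, and suppose that $|z|\le Z$ throughout $[T,T+1]$. For large $T$, the energy bound forces $|p|\ge1$ there. Since $\Delta p=o(1)$, the sign of $p$ is constant. By (14), $z$ then moves in one direction by at least $\Omega/2\asymp_T\sqrt\varepsilon$ per step, for about $1/\varepsilon$ steps. This contradicts $|z|\le Z$ when $\varepsilon$ is small. ∎

## B Theoretical Analysis on Deep Networks

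We return to general $\eta$. The auxiliary letters of Appendix A are now free for reuse.

### B.1 Preliminaries

Let $e_i$ be the network's residual on the $i$-th sample, and let $\delta=\sqrt\varepsilon$. Define
$$F=\frac1{k+1}\sum_ie_i,\qquad K=\frac{\Sigma^{-1/2}}{(k+1)\delta}\sum_ie_iZ_i.$$
The constant function and the coordinates of $\Sigma^{-1/2}Z_i$ form an orthonormal basis for the empirical inner product. Parseval's identity therefore gives (2). The sum defining $K$ vanishes at $\delta=0$, so $K$ is smooth there.

Let $g(\phi)$ be the gradient of $f_0$ with respect to the first column of the first layer. At $\delta=0$,
$$F=f_0(\phi)-\bar Y,\qquad K=\Sigma^{1/2}(U^\top g-w_*),\qquad S=\|\nabla f_0\|^2.$$
Suppose that $\nabla f_0$, $g$ and $c$ are nonzero, and take $U=gw_*^\top/\|g\|^2$. Then $K=0$ and
$$dK=\Sigma^{1/2}\big(dU^\top g+w_*\,d\log\|g\|\big).$$
Let $t_\parallel$ and $t_\perp$ be the lengths of the components of $P\nabla\log\|g\|$ parallel and orthogonal to $c$. With $o=\Sigma^{1/2}w_*$, we obtain
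$$B=\|g\|^2\Sigma+t_\perp^2oo^\top,\qquad JJ^\top=B+t_\parallel^2oo^\top,\qquad \mu=t_\parallel^2\|o\|^2.\tag{21}$$
The $\Sigma_i$ are distinct and all entries of $o$ are nonzero, so no eigenvector of $B$ is orthogonal to $o$. Hence this point is a regular $(2/S)$-EoS minimum whenever $t_\parallel\ne0$.

### B.2 Proof of Corollary 5.1

Put $m=L-1$. Consider the subspace in which the first layer has only a first row $(u_0,\tilde u)$, and every other layer has only a $(1,1)$ entry, with common value $a$.

At its points, the gradients of $F$, $S$, $\|g\|^2$ and the entries of $K$ lie in this subspace. Indeed, these functions are invariant under sign changes of hidden neurons other than the first in each layer. On the fixed space of those sign changes, they are symmetric in the $m$ scalar weights. The limiting flow therefore stays in the subspace.

In the valley, $u_0=a^{-m}$ and $S=S(a)$. The metric is $(m+m^2a^{-2L})\,da^2+\|d\tilde u\|^2$. Put
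$$w=a^m\tilde u,\qquad f=w\cdot\Sigma(w_*-w).$$
The first stage of the flow is
$$\dot{\tilde u}=a^m\Sigma(w_*-w),\qquad a(1+ma^{-2L})\dot a=f.$$
It conserves $a^2-a^{-2m}-\|\tilde u\|^2=0$, so $a^{2L}=1+\|w\|^2$. For $a>1$ we have $S'(a)>0$. Thus $c$ points in the $a$ direction and $\sigma$ has the sign of $f$. The second stage has the same equation for $\tilde u$, with $\dot a=0$.

**Sharpening never stops.** In both stages, $\rho_i=w_i/w_{*,i}$ satisfies
$$\dot\rho_i=a^{2m}\Sigma_i(1-\rho_i)+(m\dot a/a)\rho_i,\qquad \rho_i(0)=0.$$
Initially $f=0$ and $\dot f>0$. Suppose that $f$ has a first positive zero. Before that time $\dot a\ge0$, so $\rho_i\ge0$, and once $\rho_i\ge1$ it remains so. For $i<l$,
$$\tfrac d{d\tau}(\rho_l-\rho_i)=(m\dot a/a-a^{2m}\Sigma_l)(\rho_l-\rho_i)+a^{2m}(\Sigma_l-\Sigma_i)(1-\rho_i).$$
Hence $\rho_l\ge\rho_i$ until $\rho_i$ reaches one. It follows that $\rho_i\ge1$ implies $\rho_l\ge1$.

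At the supposed zero, there is therefore a number $\Sigma^\circ$ with $(\Sigma^\circ-\Sigma_i)(1-\rho_i)\ge0$ for all $i$. Since $\dot a=0$ at that time,
$$\dot f=a^{2m}\sum_i\Sigma_i^2w_{*,i}^2(1-\rho_i)(1-2\rho_i)\ge a^{2m}\big(\|\Sigma(w_*-w)\|^2-\Sigma^\circ f\big)>0.$$
The last inequality is strict because the equilibrium $w=w_*$ cannot be reached in finite time. This contradicts the choice of a first zero. Thus $f>0$ at all positive times.

**The flow reaches the edge.** Suppose that it does not. Then $1\le a<a_\eta$ forever, and $\frac d{d\tau}\|K\|^2\le-2\Sigma_1\|K\|^2$. So $w\to w_*$ and $a\to a_\infty>a_\eta$, a contradiction.

**The limit is regular and damped.** On the edge, $\dot w=a_\eta^{2m}\Sigma(w_*-w)$, so the flow converges. Since $f>0$, some $\rho_i$ is less than one, and hence $\rho_1<1$. The slowest mode is therefore present.

At the limit, (21) applies with
$$\|g\|^2=a_\eta^{2m},\qquad t_\perp=0,\qquad t_\parallel^2=\frac{ma_\eta^{2m}}{a_\eta^{2L}+m}.$$
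The limit is thus regular, with $\nu=a_\eta^{2m}\Sigma_1$. Since $\|w_*\|^2\ge2$ and $m\ge1$,
$$\frac{2\mu}\nu\ge\frac{2m\|w_*\|^2}{a_\eta^{2L}+m}>\frac{2m\|w_*\|^2}{1+\|w_*\|^2+m}\ge1.$$
The formula for the final sharpness follows from Theorem 3.1 and the continuity in Lemma A.1. ∎

### B.3 Proof of Corollary 5.2

Extend $S=\|\nabla f_0\|^2$ to all $\phi$, and consider the analytic function
$$\mathcal N(\phi)=S\,\nabla S\cdot\nabla\|g\|^2-(\nabla S\cdot\nabla f_0)(\nabla\|g\|^2\cdot\nabla f_0).$$
Where $S\neq0$, it equals $S\,c\cdot\nabla\|g\|^2$. So $\mathcal N\ne0$ implies that $S,c,g,t_\parallel$ are all nonzero.

For a linear network, $\mathcal N$ is a nonzero homogeneous polynomial, by the calculation in B.2. For the given activation, the lowest-order Taylor term of $f_0$ is a nonzero multiple of the linear network. The lowest-order term of $\mathcal N$ is therefore nonzero as well. By analyticity, $\mathcal N\ne0$ almost everywhere.

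At such a point $\phi$, (21) gives a regular EoS minimum $x_*$. By interlacing, $\nu\le\|g\|^2\Sigma_2$, while $\mu\ge t_\parallel^2\Sigma_1\|w_*\|^2$. The minimum is therefore damped for large $\|w_*\|$.

It remains to find admissible pairs near $x_*$. Since $B\succ0$, the restriction of $K$ to the edge $\{x\in\Gamma:S=2/\eta\}$ is a submersion at $x_*$. For small $A_0>0$, choose $x_0$ on the edge with $K(x_0)=A_0\psi$ and $\|x_0-x_*\|=O(A_0)$.

As in Lemma A.1, the flow (3) from $x_0$ stays within $O(A_0)$ of $x_*$. It converges exponentially to a damped regular minimum, with lowest eigenpair $(\nu',\psi')$ close to $(\nu,\psi)$.

Along this flow, $B=B(x_*)+O(A_0)$. Since $\nu$ is simple, a fixed narrow cone around $\psi$ is invariant under $\dot K=-BK$ when $A_0$ is small. In this cone, $\sigma>0$ and $\psi'\cdot K\asymp\|K\|$. Hence
$$\tfrac d{d\tau}\log(\psi'\cdot K)=-\nu'+O(e^{-\nu\tau/2}),$$
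so $e^{\nu'\tau}K\not\to0$.

Finally, run $\dot x=-J^\top K$ backward from $x_0$ for a short time. Since $\dot S=\beta\sigma>0$, the resulting point $x_{\rm in}$ has $S(x_{\rm in})<2/\eta$. The pair $(x_{\rm in},\eta)$ is admissible with a damped limit. ∎
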